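# The cones on which the semi-smooth Newton method solves every positive definite projection equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex cones $\mathcal K$ on which the semi-smooth Newton method for $P_{\mathcal K}(x)+Tx=b$ converges globally for every symmetric positive definite $T$. Up to adding a subspace, they are the origin, the rays and the planar wedges of angle at least $\pi/2$. Every pointed cone of dimension at least three carries a cycle of length three. As an application, we classify the cones on which the method solves every positive definite linear complementarity problem, with or without a scaling computed from the eigenvalues. For the second order cone, our results disprove a conjecture of Bello Cruz, Ferreira, Németh and Prudente. On this cone random starting points do not restore convergence and, from dimension five on, neither does any scaling computed from the matrix.

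## 1 Introduction

This paper concerns the projection equation
$$P_{\mathcal K}(x)+Tx=b,\tag{1}$$
where $P_{\mathcal K}$ is the Euclidean projection onto a closed convex cone $\mathcal K\subseteq\mathbb R^n$, and its semi-smooth Newton method
$$[V(x^k)+T]x^{k+1}=b,\qquad V(x^k)\in\partial_BP_{\mathcal K}(x^k).\tag{2}$$
We also treat the equation
$$[M-I]P_{\mathcal K}(x)+x=-q,\tag{3}$$
which encodes the linear complementarity problem $u\in\mathcal K$, $Mu+q\in\mathcal K^*$, $\langle Mu+q,u\rangle=0$ through $u=P_{\mathcal K}(x)$. Its Newton method is
$$\big[[M-I]V(x^k)+I\big]x^{k+1}=-q,\qquad V(x^k)\in\partial_BP_{\mathcal K}(x^k).\tag{4}$$
Throughout, positive definite matrices are symmetric.

For the second order cone, Bello Cruz, Ferreira, Németh and Prudente [4] proved that (2) converges globally if $T$ is positive definite and $\|T^{-1}\|<1$. They also replaced $(M,q)$ by $(\beta M,\beta q)$, and showed that $\beta=2/(\lambda_{\min}+\lambda_{\max})$ gives global convergence if $M$ is positive definite with condition number below $3$. Their experiments were insensitive to the starting point, and led them to conjecture that positive definiteness of $T$ alone suffices.

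Armijo, Bello-Cruz and Haeser [2] extended the first of these theorems to all cones. Without a norm bound, only the nonnegative orthant seems to be understood. There, Ben Gharbia and Gilbert [5] proved convergence for P-matrices of order at most two and found cycles from order three on. The orthant version of the conjecture, raised in [3], was refuted in [1].

The purpose of this paper is to treat the cone as the unknown: *on which cones is positive definiteness enough, and on which does a scaling make it enough?* Let $r$ be the dimension of the pointed part of $\mathcal K$ and, when $r=2$, let $\varphi$ be its angle. The complete answer is as follows.

| Global convergence for all positive definite data | holds if and only if |
|---|---|
| method (2) | $r\le1$, or $r=2$ and $\varphi\ge\pi/2$ |
| method (4) | $r\le1$, or $r=2$ and $\varphi=\pi/2$ |
| method (4), with some $\beta$ computed from the eigenvalues of $M$ | $r\le2$ |

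No smoothness or polyhedrality is assumed. The main step is to construct, on an arbitrary cone with $r\ge3$, one matrix with prescribed eigenvalues that produces cycles for all $\beta\ge1$.

Sections 1.1 and 1.2 collect the tools. Method (2) is studied in Section 2 and method (4) in Section 3. Section 4 gives stronger results for the second order cone, and Section 5 contains final remarks.

### 1.1 Notations and preliminaries

We write $P=P_{\mathcal K}$, and $\mathcal K^\circ=-\mathcal K^*$ for the polar cone. The set $\partial_BP(x)$ consists of the limits of Jacobians $P'(x^j)$ with $x^j\to x$. Each $V\in\partial_BP(x)$ is symmetric, has its eigenvalues in $[0,1]$ and satisfies $Vx=P(x)$. For positive definite $T$ and $M$, equation (1) has a unique solution and the matrices in (2) and (4) are nonsingular; see [2, Theorems 2.1 and 3.3, Lemma 4.1]. Hence a Newton sequence that reaches a solution stays there.

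Method (2) is the case $M=I+T^{-1}$, $q=-T^{-1}b$ of method (4). Thus positive definite matrices $T$ correspond to matrices $M\succ I$. With $u=V(x^k)x^{k+1}$, step (4) reads
$$Mu+q=u-x^{k+1}.\tag{5}$$
In particular, every point of $\operatorname{int}\mathcal K^\circ$ is sent to $-q$, and every point of $\operatorname{int}\mathcal K$ to $-M^{-1}q$. We call the pair $(\mathcal K,M)$ *convergent* if every sequence (4) converges, for every $q$ and $x^0$.

Let $L=\mathcal K\cap(-\mathcal K)$. The *pointed part* of $\mathcal K$ is $\mathcal K_0=\mathcal K\cap L^\perp$. Put $E=\operatorname{span}\mathcal K_0$, $r=\dim E$ and $L'=(L+E)^\perp$. A cone is *proper* if it is pointed and has nonempty interior, so $\mathcal K_0$ is proper in $E$. The pointed part of $\mathcal K^\circ$ is the polar of $\mathcal K_0$ in $E$. If $r=2$, its angle is $\pi-\varphi$.

**Lemma 1.** *Let $M$ be positive definite.*

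**(a)** *The sequences (4) for $(\mathcal K,M,q)$ and for $(\mathcal K^\circ,M^{-1},M^{-1}q)$ are the same.*

**(b)** *Define a symmetric $M_0$ on $E$ by $\langle M_0u,u\rangle=\min_{l\in L}\langle M(u+l),u+l\rangle$. For some $q_0\in E$, the $E$-components of a sequence (4) form a Newton sequence for $(\mathcal K_0,M_0,q_0)$. If $x^k_E$ solves the reduced equation, then $V(x^k)x^{k+1}=P(x^{k+1})$, and $x^{k+1}$ solves (3).*

*Proof.* For (a), use $P_{\mathcal K^\circ}=I-P$ and multiply (4) by $M^{-1}$.

For (b), note that $V(x^k)=I\oplus V_0\oplus0$ on $L\oplus E\oplus L'$, where $V_0\in\partial_BP_{\mathcal K_0}(x^k_E)$. The $L$-component of (5) is $(M(u_L+u_E)+q)_L=0$. Eliminating $u_L$ from the $E$-component gives $M_0u_E+q_0=u_E-x_E^{k+1}$, with $q_0$ depending only on $M$ and $q$. If $x_E^k$ solves the reduced equation, then $x_E^{k+1}=x_E^k$. Hence $u=P(x^{k+1})$, and (5) becomes (3). ∎

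Observe that $M\succ I$ implies $M_0\succ I$. Conversely, a cycle for $\mathcal K_0$ is a cycle for $\mathcal K$, after any block diagonal positive definite extension of the matrix.

### 1.2 Properties of the projection mapping

Here $\mathcal K$ is proper and $n\ge3$. Call $p\in\partial\mathcal K$ *regular* if it has a unique unit outer normal $m$ and, near $p$, the boundary is the graph $\{p+z-f(z)m:z\in m^\perp\}$ of a convex function with
$$f(z)=\tfrac12\langle Hz,z\rangle+o(\|z\|^2).$$
Here $H$ is symmetric and positive semidefinite, and we set $Hm=0$. Since $\mathcal K$ is a cone, $\langle m,p\rangle=0$ and $Hp=0$.

By Alexandrov's theorem, almost all boundary points are regular [9, Section 2.6]. So every point outside $\mathcal K$ can be joined to an interior point by a segment passing through a regular point. Consequently, $\mathcal K$ is the intersection of its supporting half-spaces at regular points.

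The next formula is classical. We include its short proof.

**Lemma 2.** *If $p$ is regular and $\sigma>0$, then $P'(p+\sigma m)=(I+\sigma H)^{-1}(I-mm^\top)$.*

*Proof.* The convex functions $s^{-2}f(sz)$ tend to $\frac12\langle Hz,z\rangle$ as $s\to0$, so their subgradients converge [8, Theorem 24.5]. Thus $g=Hz+o(\|z\|)$ for $g\in\partial f(z)$.

Let $y=p+\sigma m$. For small $v$ we have $P(y+v)=p+z-f(z)m$ with $\|z\|\le\|v\|$, and $y+v-P(y+v)=s(m+g)$ with $g\in\partial f(z)$. The component along $m$ gives $s=\sigma+O(\|v\|)$. The remaining components give $(I-mm^\top)v=(I+\sigma H)z+o(\|v\|)$. ∎

The following lemma contains all the geometry needed for our cycles.

**Lemma 3.** *There exist a unit vector $m\in\mathcal K^\circ$, points $p,p_0\in\mathcal K\cap m^\perp$, a unit vector $d\in m^\perp$ with $p,d$ linearly independent, a symmetric positive semidefinite $H$ with $Hm=Hp=0$, and an open cone $\Omega$ on which $P$ equals an orthogonal projector $W$, such that:*

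**(a)** *$P'(p+\delta p_0+\sigma m)=(I+\sigma H)^{-1}(I-mm^\top)$ for all $\delta,\sigma>0$;*

**(b)** *$Wp=p$, $Wm\ne0$ and $\langle d,(I-W)m\rangle\ge0$;*

**(c)** *$\hat x:=p-\langle p,d\rangle d+\alpha m\in\Omega$ for some $\alpha\in\mathbb R$;*

**(d)** *either $W=I$ and $Rm-d\in\operatorname{int}\mathcal K^\circ$ for some $R>0$, or $H=0$ and $Rm-d\in\operatorname{int}\mathcal K^\circ$ for all $R>0$.*

*Proof.* For a normal $m$ at a regular point, put $F=\mathcal K\cap m^\perp$ and $\pi=I-mm^\top$. The interior and boundary of $F$ are taken in $m^\perp$.

If $p\ne0$ lies on the boundary of $F$, there is a unit vector $d_0\in m^\perp$ that is nonnegative on $F$ and orthogonal to $p$. Since $F$ is pointed, there are unit vectors $d\in m^\perp$, arbitrarily close to $d_0$, that are positive on $F\setminus\{0\}$. We always choose $d$ in this way, so $p$ and $d$ are independent. By compactness of the unit sphere, $Rm-d$ is negative on $\mathcal K\setminus\{0\}$ for large $R$, that is, $Rm-d\in\operatorname{int}\mathcal K^\circ$.

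*Case 1: $\pi\mathcal K\ne F$ for the normal $m$ at some regular point $p_1$.* Take $\Omega=\operatorname{int}\mathcal K$ and $W=I$. The convex set $\pi\Omega$ is the interior of $\pi\mathcal K$ in $m^\perp$.

If $p_1$ is on the boundary of $F$, take $p=p_1$, $p_0=0$ and $H$ as in Lemma 2. Then $p\in\pi\Omega$, because $p-sm\in\Omega$ for small $s>0$.

Otherwise $p_1\in\operatorname{int}F$, and $\pi\Omega$ contains the nonempty open sets $\operatorname{int}F$ and $\pi\Omega\setminus F$. As $\dim m^\perp\ge2$, they can be joined by a segment avoiding the origin. This segment contains a boundary point $p\neq0$ of $F$, and $p\in\pi\Omega$. Take $p_0=p_1$ and $H=0$. Then (a) holds, because $p+\delta p_0\in\operatorname{int}F$.

In both situations $p-\langle p,d\rangle d\in\pi\Omega$ for $d$ close to $d_0$, which gives (c).

*Case 2: $\pi\mathcal K=F$ for the normal at every regular point.* Let $m\ne m'$ be two such normals, with $m'$ attached to $p'$. Then $\langle m,p'\rangle<0$, and $\pi p'\in\mathcal K$ gives
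$$0\ge\langle m',\pi p'\rangle=-\langle m,p'\rangle\langle m,m'\rangle.$$
Hence $\langle m,m'\rangle\le0$. So there are only finitely many such normals, and $\mathcal K$ is polyhedral. (These are the isotone projection cones of Isac and Németh [7].)

Take adjacent facets $F,F'$ with normals $m,m'$, and let $\gamma=\langle m,m'\rangle\in(-1,0]$. Choose $p\in\operatorname{ri}(F\cap F')$, which is nonzero because $n\ge3$. Choose $p_0\in\operatorname{ri}F$ and put
$$H=0,\qquad\Omega=\operatorname{ri}F'+(0,\infty)m',\qquad W=I-m'm'^\top,\qquad d_0=-\pi m'/\|\pi m'\|.$$
For $d$ close to $d_0$ we have $\langle d,m'\rangle<0$. Thus $\langle d,(I-W)m\rangle=\gamma\langle d,m'\rangle\ge0$, and (a) and (b) hold.

Near $p$, the set $\Omega$ is given by $\langle m',x\rangle>0$ and $\langle m,Wx\rangle<0$. Put $e=-\langle p,d\rangle\langle d,m'\rangle>0$ and $\alpha=-e/(1-\gamma^2)$. Then
$$\langle m',\hat x\rangle=e+\alpha\gamma>0,\qquad\langle m,W\hat x\rangle=-e(1+\gamma)<0,$$
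and $\hat x\to p$ as $d\to d_0$. This proves (c).

Finally, let $x\in\mathcal K\setminus\{0\}$ and $R>0$. Since $\pi x\in F$, we get $\langle Rm-d,x\rangle=R\langle m,x\rangle-\langle d,\pi x\rangle<0$, which proves (d). ∎

## 2 The semi-smooth Newton method with a positive definite matrix

We begin in the plane. Let $\mathcal K$ be generated by unit vectors $c_1,c_2$ with $\gamma=\langle c_1,c_2\rangle=\cos\varphi$, and let $m_i\perp c_i$ be its unit outer normals. The plane splits into four sectors
$$S_0=\mathcal K^\circ,\qquad S_i=\operatorname{cone}(c_i,m_i)\quad(i=1,2),\qquad S_3=\mathcal K.$$
On them $P$ equals $V_0=0$, $V_i=c_ic_i^\top$ and $V_3=I$, respectively, and $\partial_BP(x)=\{V_j:x\in S_j\}$.

**Proposition 1.** *If $\pi/2\le\varphi<\pi$ and $T$ is positive definite, then $x^4$ solves (1) in every sequence (2).*

*Proof.* Put $z_j=(T+V_j)^{-1}b$ and write $i\to j$ if $z_i\in S_j$. The solution lies in some $S_j$ and then equals $z_j$.

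Suppose that $x^4$ is not the solution. Then there is a cycle of arrows through two or three distinct indices, none of whose points $z_j$ is the solution. These points are distinct, since $i\to j$ and $z_i=z_j$ would give $z_j\in S_j$.

For $i=1,2$, write $z_i=a_ic_i+\mu_im_i$. We have
$$z_0=z_i+a_iT^{-1}c_i,\qquad z_3=z_i-\mu_i(T+I)^{-1}m_i,\qquad z_0=(I+T^{-1})z_3.$$
Hence $a_i$ has the sign of $\langle c_i,z_0\rangle$, and $a_i\neq0$ if $0$ and $i$ are on the cycle. Likewise $\mu_i$ has the sign of $\langle m_i,z_3\rangle$, and $\mu_i\ne0$ if $3$ and $i$ are on the cycle. Since $\gamma\le0$, we have $\langle c_1,\cdot\rangle\le0$ on $S_0\cup S_2$ and $\langle m_1,\cdot\rangle\ge0$ on $S_0\cup S_1$. The following observations also hold with $1$ and $2$ exchanged.

- An arrow $1\to3$ gives $\mu_1<0$, so it is followed by $3\to2$.
- An arrow $0\to1$ gives $a_1>0$, so it is followed by $1\to3\to2$. This uses four indices, which is impossible.
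- An arrow $0\to3$ is not followed by $3\to0$, because $\langle z_0,z_3\rangle>0$. So the cycle would be, say, $0\to3\to1\to0$. Then $\langle z_0,z_3\rangle>0$ and $\langle z_0,m_1\rangle\le0$ give $\langle z_0,c_1\rangle>0$. Thus $a_1>0$, contradicting $z_1\in S_0$.

Therefore the cycle avoids $0$ and contains both $1$ and $2$. We may assume that $1\to2$, so $a_1\le0\le\langle c_2,z_1\rangle$.

We claim that also $a_2\le0\le\langle c_1,z_2\rangle$. This is clear if $2\to1$. If $2\to3$, then $\mu_2\le0$ and the solution must be $z_0\in S_0$. Hence $a_2\le0$ and $\langle c_1,z_2\rangle=a_2\gamma+\mu_2\langle c_1,m_2\rangle\ge0$.

Now $T(z_1-z_2)=a_2c_2-a_1c_1$ yields the contradiction
$$0<\langle T(z_1-z_2),z_1-z_2\rangle=a_1\langle c_1,z_2\rangle+a_2\langle c_2,z_1\rangle-a_1^2-a_2^2\le0.\qquad∎$$

The next example shows that the bound on the angle is sharp.

**Example 1.** Let $\varphi<\pi/2$ and $T=tI$ with $0<t<\gamma$. Put $a=t/(1-\gamma+t)$, so that $a<\gamma$. Define $z_1$ by $\langle c_1,z_1\rangle=a$ and $\langle c_2,z_1\rangle=1$, and let $z_2$ be its mirror image in the bisector of $\mathcal K$. Then $z_1\in\operatorname{int}S_2$ and $z_2\in\operatorname{int}S_1$. The vector $b=ac_1+tz_1$ has equal inner products with $c_1$ and $c_2$, so it equals its mirror image $ac_2+tz_2$. Hence (2) alternates between $z_1$ and $z_2$.

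We now give the main construction. It is stated for (4), so that it also serves in Section 3.

**Theorem 1.** *Let $\mathcal K\subset\mathbb R^n$ be proper and $n\ge3$. For every sufficiently small $\varepsilon>0$, there is a symmetric matrix $M$ with eigenvalues $\varepsilon^{-1},1,\dots,1,\varepsilon$ and the following property. For each $\beta\ge1$ there is $q$ such that (4), applied to $(\beta M,\beta q)$, has a cycle of length three. The cycle passes through $-\beta q$, and all its steps use ordinary Jacobians of $P$.*

*Proof.* We use the objects of Lemma 3 and put
$$\omega=\langle m,Wm\rangle>0,\qquad g=(I-W)m,\qquad\chi=\langle d,g\rangle\ge0,\qquad\kappa=\langle Hd,d\rangle\ge0.$$

*The constants.* For $R$ as in Lemma 3(d), let $\xi_0=\xi_0(R)>0$ be such that
$$p+\xi(Rm-d)\in\operatorname{int}\mathcal K^\circ\qquad\text{for all }\xi\ge\xi_0.\tag{6}$$
We choose such an $R$, and $h,\tau>0$, with
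$$1+\tau\kappa\ge2Rh,\qquad\tau(\omega h-\chi)\ge\xi_0(1+h^2+\tau\kappa).\tag{7}$$
If $W=I$, then $\omega=1$ and $\chi=0$. In this case we fix $R$, and take $h=2\xi_0\kappa$ if $\kappa>0$ and $h=1/(2R)$ if $\kappa=0$. In the other alternative of Lemma 3(d) we have $\kappa=0$, and we take $h>\chi/\omega$ and $R=1/(2h)$. In each case (7) holds for large $\tau$.

*The matrix.* Since $p$ and $d$ are independent, there is $\eta\in m^\perp$ with $\langle\eta,d\rangle=-h$ and $\langle\eta,p\rangle=\alpha-\tau\omega$. Let $\Pi=I-mm^\top-dd^\top$ and
$$Q=\exp\big(\varepsilon(\eta m^\top-m\eta^\top)\big),\qquad M=Q\big[\varepsilon^{-1}mm^\top+\Pi+\varepsilon\,dd^\top\big]Q^\top.$$
The matrix $Q$ is orthogonal, $Qm=m+\varepsilon\eta+O(\varepsilon^2)$ and $Q^\top m=m-\varepsilon\eta+O(\varepsilon^2)$. Therefore, as $\varepsilon\to0$,
$$\varepsilon M^{-1}\to dd^\top,\qquad M^{-1}m\to hd,\qquad\varepsilon^{-1}\langle m,M^{-1}m\rangle\to1+h^2.\tag{8}$$
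With $t=1/\beta\in(0,1]$, define
$$y=p+\varepsilon^2p_0+\tau\varepsilon m,\qquad-q=MWy+t(I-W)y.$$
Note that $Wy=p+\tau\varepsilon Wm+O(\varepsilon^2)$ and $(I-W)y=\tau\varepsilon g+O(\varepsilon^2)$.

*The first two steps.* We have $\langle Qm,Wy\rangle=\varepsilon\alpha+O(\varepsilon^2)$. Hence $-q\to\alpha m+\Pi p=\hat x$, uniformly in $t$. For small $\varepsilon$, any $x^0\in\operatorname{int}\mathcal K^\circ$ therefore gives $x^1=-\beta q\in\Omega$. Since $[(\beta M-I)W+I]y=-\beta q$, the next iterate is $x^2=y$.

*The third step.* Take $V(y)=P'(y)$ and $u=V(y)x^3$. By Lemma 3(a), $u\in m^\perp$ and
$$x^3=u+\tau\varepsilon Hu+\beta\mu m\tag{9}$$
for some $\mu\in\mathbb R$. Put $v=\tau Hu-\varepsilon^{-1}(I-W)y$. Equation (5) for $(\beta M,\beta q)$ gives the first equation below. Its inner product with $m/\varepsilon$ gives the second:
$$u=Wy-\mu M^{-1}m-t\varepsilon M^{-1}v,$$
$$0=\varepsilon^{-1}\langle m,Wy\rangle-\mu\,\varepsilon^{-1}\langle m,M^{-1}m\rangle-t\langle M^{-1}m,v\rangle.$$
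This is a square linear system in $(u,\mu)\in\mathbb R^{n+1}$. By (8), its coefficients converge, uniformly in $t\in[0,1]$, to those of
$$u=p-\big[\mu h+t\tau\langle d,Hu-g\rangle\big]d,\qquad0=\tau\omega-\mu(1+h^2)-t\tau h\langle d,Hu-g\rangle.$$
Since $Hp=0$, the limit system has the unique solution $u=p-\xi_td$, $\mu=\mu_t$, where
$$\xi_t=\frac{\tau(\omega h-t\chi)}{1+h^2+t\tau\kappa},\qquad h\mu_t=\xi_t(1+t\tau\kappa)+t\tau\chi.$$
Thus it is nonsingular for every $t\in[0,1]$. By compactness, $(u,\mu)\to(p-\xi_td,\mu_t)$ uniformly in $t$.

From (7) we obtain
$$\xi_t\ge\xi_0,\qquad\mu_t\ge\xi_0/h,\qquad\beta\mu_t\ge\xi_t(\beta+\tau\kappa)/h\ge2R\xi_t.$$
By (6), the points $p+\xi_t(Rm-d)$ with $t\in[0,1]$ form a compact subset of $\operatorname{int}\mathcal K^\circ$. So, for small $\varepsilon$ and all $\beta\ge1$,
$$u+\tau\varepsilon Hu+R\xi_tm\in\operatorname{int}\mathcal K^\circ,\qquad\beta\mu\ge\tfrac12\beta\mu_t\ge R\xi_t.$$
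As $m\in\mathcal K^\circ$, equation (9) shows that $x^3\in\operatorname{int}\mathcal K^\circ$. Hence $x^4=x^1$. The period is exactly three, because $x^2\notin\mathcal K^\circ$. ∎

**Theorem 2.** *Let $\mathcal K$ be a closed convex cone. Every sequence (2) converges, for every positive definite $T$ and all $b$ and $x^0$, if and only if $r\le1$, or $r=2$ and $\varphi\ge\pi/2$. In this case $x^5$ solves (1).*

*Proof.* For sufficiency, Lemma 1(b) reduces the problem to $\mathcal K_0$, at the cost of one iteration. The case $r=0$ is linear. If $r=1$, the scalars $b/T$ and $b/(T+1)$ have the same sign, so two iterations suffice. The case $r=2$ is Proposition 1.

For necessity, use Example 1 if $r=2$ and $\varphi<\pi/2$. If $r\ge3$, apply Theorem 1 to $\mathcal K_0$ with $\beta>1/\varepsilon$. Then $T=(\beta M-I)^{-1}$ is positive definite and (2) has a cycle. ∎

**Remark 1.** For $r\ge3$ the cycle passes through $T^{-1}b$, the starting point adopted in [4]. So prescribing this starting point does not help on any such cone.

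## 3 Application to linear complementarity problems

Replacing $(M,q)$ by $(\beta M,\beta q)$ leaves the complementarity problem unchanged, but it alters the Newton sequence. By a *spectral rule* we mean an arbitrary function $\beta(M)>0$ of the list of eigenvalues of $M$. The rule may depend on the cone. The choice made in [4] is an example.

**Theorem 3.** *Let $\mathcal K$ be a closed convex cone.*

**(a)** *The pair $(\mathcal K,M)$ is convergent for every positive definite $M$ if and only if $r\le1$, or $r=2$ and $\varphi=\pi/2$.*

**(b)** *There is a spectral rule such that $(\mathcal K,\beta(M)M)$ is convergent for every positive definite $M$ if and only if $r\le2$.*

*Proof.* (a) If all pairs are convergent, then by Lemma 1(a) both $\mathcal K$ and $\mathcal K^\circ$ satisfy the condition of Theorem 2. This gives necessity.

Conversely, let $\mathcal K_0$ be an orthant of dimension at most two. In suitable orthonormal coordinates, every $V(x)$ is diagonal with entries $0$ and $1$, and $\partial_BP(x)$ depends only on the signs of the coordinates of $x$. For a fixed $V$, scaling the data by $\beta$ replaces the next iterate $x$ by $Vx+\beta(I-V)x$, which has the same signs. Thus the same sequences of matrices $V$ occur for all $\beta$. When $\beta M\succ I$, the proof of Theorem 2 gives $V(x^4)x^5=P(x^5)$. This identity depends only on $V(x^4)$ and on the signs of $x^5$. So it also holds for $\beta=1$, and $x^5$ solves (3).

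(b) If $\mathcal K$ satisfies the condition of Theorem 2, take $\beta=2/\lambda_{\min}(M)$. If $r=2$ and $\varphi<\pi/2$, take $\beta=1/(2\lambda_{\max}(M))$. Then $(\beta M)^{-1}\succ I$, and we apply Theorem 2 to $\mathcal K^\circ$, together with Lemma 1(a).

Now let $r\ge3$. Apply Theorem 1, with the same $\varepsilon$, to the pointed parts of $\mathcal K$ and $\mathcal K^\circ$. Extend the two matrices by the identity and call them $M_1$ and $M_2$. The pair $(\mathcal K,\beta M_1)$ is not convergent for any $\beta\ge1$. By Lemma 1(a), the pair $(\mathcal K,\beta M_2^{-1})$ is not convergent for any $\beta\le1$. But $M_1$ and $M_2^{-1}$ have the same eigenvalues, so every spectral rule fails on one of them. ∎

## 4 Application to the second order cone

From now on $n\ge3$ and $\mathcal K=\{(x_0,\tilde x)\in\mathbb R\times\mathbb R^{n-1}:\|\tilde x\|\le x_0\}$, so that $\mathcal K^\circ=-\mathcal K$. Theorem 2 already disproves the conjecture of [4]. The following instance can be checked by hand.

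**Example 2.** Let
$$T=\frac1{20}\begin{bmatrix}1&2&-4\\2&6&-9\\-4&-9&17\end{bmatrix},\qquad b=\frac1{20}\begin{bmatrix}2\\26\\-9\end{bmatrix}.$$
The leading principal minors of $20T$ are $1,2,1$, so $T$ is positive definite. We have $x^0:=T^{-1}b=(40,21,20)\in\operatorname{int}\mathcal K$ and $x^1=(T+I)^{-1}b=(0,1,0)$. Next,
$$20\,[T+P'(x^1)]=\begin{bmatrix}11&12&-4\\12&16&-9\\-4&-9&27\end{bmatrix},\qquad x^2=\frac1{581}\begin{bmatrix}-6390\\6271\\950\end{bmatrix}.$$
Since $6390^2=40832100>40227941=6271^2+950^2$, we get $x^2\in\operatorname{int}\mathcal K^\circ$ and $x^3=x^0$. The inequalities are strict and $P$ is continuously differentiable near the three points. Hence the cycle persists under all small perturbations of $T$ and $b$.

A cycle of length two with an indefinite $T$ appears in [4, Example 2]. The next result shows that, with a positive definite $T$, three is the least possible length. For the orthant this is known [5].

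**Proposition 2.** *On the second order cone, and on the cone of positive semidefinite matrices, method (2) with a positive definite $T$ has no cycle of length two.*

*Proof.* If $x\ne y$ form a cycle and $v=y-x$, then
$$0<\langle Tv,v\rangle=\langle P(y)-P(x),v\rangle-\langle[V(x)+V(y)]v,v\rangle.$$
We show that the right-hand side is nonpositive for all $x,y$. By the definition of $\partial_B$, it suffices to treat Jacobians at points of differentiability. For $\phi(t)=\frac12\|P(x+tv)\|^2$, the claim is then
$$\phi'(1)-\phi'(0)\le\phi''(0)+\phi''(1).$$
In the second order case, $x$, $y$ and the axis lie in a three-dimensional subspace invariant under $P$. There the cone is isometric to the $2\times2$ semidefinite cone. So we may assume that $x$ and $v$ are symmetric matrices.

By Heinävaara's theorem [6, Theorem 1.4], applied to the function $(s^+)^2$, there is a positive measure $\nu$ on $\mathbb R^2$ with
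$$\|P(sx+tv)\|^2=\int\big((sa+tc)^+\big)^2\,d\nu(a,c)\qquad\text{for all }s,t\in\mathbb R.$$
Its second moments are finite, so $\phi'(t)=\int c\,(a+tc)^+d\nu$. Fatou's lemma gives $\phi''(t)\ge\int_{a+tc>0}c^2\,d\nu$ for $t=0,1$. It remains to integrate the inequality $c\,[(a+c)^+-a^+]\le c^2(\mathbf 1_{a>0}+\mathbf 1_{a+c>0})$. ∎

Let $J=\operatorname{diag}(1,-1,\dots,-1)$. Each point outside $\mathcal K\cup\mathcal K^\circ$ has the form $p-\sigma Jp$, with $0\ne p\in\partial\mathcal K$ and $\sigma>0$. At this point $P'$ has eigenvalue $1$ on $p$, eigenvalue $0$ on $Jp$, and eigenvalue $1/(1+\sigma)$ on $\{p,Jp\}^\perp$; see [4, Lemma 4].

If $x=ap-\mu Jp+z$ with $z\perp p,Jp$, then $\langle Jx,x\rangle=-2a\mu\|p\|^2-\|z\|^2$ and $x_0=(a-\mu)p_0$. Therefore
$$-2a\mu\|p\|^2>\|z\|^2\quad\Longrightarrow\quad x\in\begin{cases}\operatorname{int}\mathcal K,&a>0,\\\operatorname{int}\mathcal K^\circ,&a<0.\end{cases}\tag{10}$$

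We first use (10) to show that a random starting point is no remedy.

**Theorem 4.** *Let $x^0$ have any fixed absolutely continuous distribution on $\mathbb R^n$, and let $\delta>0$. There are a positive definite $T$ and a vector $b$ such that (2) enters a cycle of length three with probability greater than $1-\delta$.*

*Proof.* We look for $T=sA$ and $b=(T+I)y$, with $A$ positive definite and $s>0$ small.

Consider a step from a positive multiple of $p-\sigma Jp$, where $p=(1,w)$ and $\|w\|=1$. Put $m_w=-Jp$, and write the next iterate as $ap+(\mu/s)m_w+z$ with $z\perp p,m_w$. Then (2) reads
$$ap+\frac z{1+\sigma}+\mu Am_w+sA(ap+z)=y+sAy.$$
At $s=0$ this system in $(a,z,\mu)$ is nonsingular, and it gives
$$\mu(w)=\frac{\langle m_w,y\rangle}{\langle Am_w,m_w\rangle},\qquad a(w)=y_0-\mu(w)(Am_w)_0.$$
By (10), for all small $s$ the next iterate lies in $\operatorname{int}\mathcal K$ if $\mu(w)<0<a(w)$, and in $\operatorname{int}\mathcal K^\circ$ if $a(w)<0<\mu(w)$.

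Choose $\theta\in(0,1)$ so that $w=\tilde x^0/\|\tilde x^0\|$ satisfies $|w_2|<\theta$ with probability less than $\delta/2$. Take $\sqrt{1-\theta^2}<\rho<1$ and $\zeta\in(0,1)$, and put
$$y=(\rho,1,0),\qquad f=(\zeta,(2-\rho)\zeta,1),\qquad e=(1,0,-\zeta)\in\operatorname{int}\mathcal K,$$
padded with zeros if $n>3$. Since $\langle e,y\rangle>0$, there is a positive definite $B$ with $Be=y$. Let $A=ff^\top+\varepsilon B$. As $f\perp e$, we have $A^{-1}y=e/\varepsilon\in\operatorname{int}\mathcal K$.

The sign of $\mu(w)$ is that of $w_1-\rho$. Moreover, as $\varepsilon\to0$,
$$a(w)\to\rho-\frac{\zeta(w_1-\rho)}{w_2+\zeta\big((2-\rho)w_1-1\big)},$$
uniformly on compact sets where the denominator does not vanish. At $w=(1,0,\dots,0)$ the limit is $\rho-1<0$. For small $\zeta$, it is positive on $\{|w_2|\ge\theta\}$. Fix such a $\zeta$, and then $\varepsilon$ so small that $a(w)$ has these signs.

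For small $s$, the point $T^{-1}b=y+s^{-1}A^{-1}y$ lies in $\operatorname{int}\mathcal K$. It is sent to $y$, which is sent into $\operatorname{int}\mathcal K^\circ$. This is a cycle of length three, and it is entered from every point of $\operatorname{int}\mathcal K\cup\operatorname{int}\mathcal K^\circ$. Each $x^0\notin\mathcal K\cup\mathcal K^\circ$ with $|w_2|\ge\theta$ is sent into $\operatorname{int}\mathcal K$ for all sufficiently small $s$. By dominated convergence, a single $s$ works for all these points except a set of probability less than $\delta/2$. The boundaries of $\mathcal K$ and $\mathcal K^\circ$ have probability zero, so the proof is complete. ∎

Our last result strengthens Theorem 3(b). It excludes every rule for choosing $\beta$ from the matrix $M$, spectral or not.

**Theorem 5.** *Let $n\ge5$. There are a positive definite $M$ and vectors $q',q''$ such that (4) has a cycle of length three for $(\beta M,\beta q')$ whenever $\beta\ge1$, and for $(\beta M,\beta q'')$ whenever $0<\beta\le1$.*

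*Proof.* It suffices to treat $n=5$, since we can extend $M$ by the identity and the vectors by zeros. Put
$$D=\operatorname{diag}\big(1,\tfrac1{200},\tfrac13,3,200\big),\qquad p=(5,-1,4,2,2),\qquad\ell=(4,2,2,2,2).$$
Then $p,\ell\in\partial\mathcal K$ and $\langle Jp,\ell\rangle=6$. Moreover,
$$D(p-\ell)=\big(1,-\tfrac3{200},\tfrac23,0,0\big)\in\operatorname{int}\mathcal K,\qquad\langle p+\ell,D^{-1}p\rangle=45-200+72+\tfrac83+\tfrac1{25}<0.\tag{11}$$
Let $G$ multiply $\ell$ by $\lambda>0$, multiply $J\ell$ by $1/\lambda$, and fix $\{\ell,J\ell\}^\perp$. Then $G$ is symmetric, $GJG=J$ and $G\mathcal K=\mathcal K$. Define
$$M=GDG,\qquad\hat p=G^{-1}p,\qquad\sigma=\frac{\|\ell\|^2}{6\lambda^2},\qquad y=\hat p-\sigma J\hat p,\qquad q'=-My.$$
As $\lambda\to\infty$, we have $\|\hat p\|\to\infty$ and $Gy=p-\sigma G^2Jp\to p-\ell$. By (11), for large $\lambda$ the point $-\beta q'=\beta GD(Gy)$ lies in $\operatorname{int}\mathcal K$. So it is sent to $y$.

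Let $\beta\ge1$, and write the image of $y$ as $x=a\hat p-\mu J\hat p+(1+\sigma)z$ with $z\perp\hat p,J\hat p$. Then $u=P'(y)x=a\hat p+z$ and $u-x=\sigma Ju+(\mu-\sigma a)J\hat p$. In terms of $U=Gu$ and $\nu=(\mu-\sigma a)/\beta$, equation (5) becomes
$$D(U-Gy)=\frac\sigma\beta JU+\nu Jp,\qquad\langle Jp,U\rangle=0.$$
As $\lambda\to\infty$, this system tends to a nonsingular one, uniformly in $\beta\ge1$. The limit solution is
$$\nu_\infty=\frac6{\langle p,D^{-1}p\rangle}>0,\qquad U_\infty=p-\ell+\nu_\infty D^{-1}Jp.$$
Consequently, uniformly in $\beta\ge1$,
$$a=\frac{\langle U,G^{-2}p\rangle}{\langle p,G^{-2}p\rangle}\longrightarrow\frac{\langle U_\infty,J\ell\rangle}6=\frac{\nu_\infty}6\langle p+\ell,D^{-1}p\rangle<0.$$
Also, $\|z\|^2=-\langle JU,U\rangle$ stays bounded, and $\mu=\beta\nu+\sigma a\ge\nu_\infty/2$ for large $\lambda$. Since $\|\hat p\|\to\infty$, implication (10) gives $x\in\operatorname{int}\mathcal K^\circ$ for one large $\lambda$ and all $\beta\ge1$. This closes the cycle.

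Finally, the orthogonal involution $S(x_0,\dots,x_4)=(-x_0,x_4,x_3,x_2,x_1)$ maps $\mathcal K$ onto $\mathcal K^\circ$. It satisfies $SDS=D^{-1}$ and $S\ell=-J\ell$, so $SGS=G^{-1}$ and $SMS=M^{-1}$. Thus $S$ carries our cycle to a cycle for $(\mathcal K^\circ,\beta M^{-1},\beta Sq')$. By Lemma 1(a), this is a cycle for $(\mathcal K,\beta^{-1}M,MSq')$. Dividing its points by $\beta$ proves the second assertion, with $q''=MSq'$. ∎

## 5 Final remarks

Positive definiteness guarantees convergence of the semi-smooth Newton method only on cones whose pointed part is at most planar. On every other cone, convergence theorems such as those of [2, 4] need some additional hypothesis, and no spectral scaling removes this need.

Our counterexamples are worst-case instances, so they do not explain the success of the method on the random problems of [4]. We also do not know whether Theorem 5 holds for $n=3,4$ or, more generally, whether Theorem 3(b) remains true when $\beta$ may depend on the whole matrix.
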